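\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Minimax Estimation of the High-Dimensional\\ Additive Matrix Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive matrix autoregressive model describes a $d_1\times d_2$ time series through a row-wise and a column-wise transition matrix, each low-rank plus sparse. Ghosh, Roy and Chakraborty gave an error bound for these components that has sample size $T$ in the denominator and depends on spectral densities and a curvature constant. We determine the minimax rate up to constant factors. The effective sample sizes are $Td_2$ and $Td_1$, and the only feature of the process that enters the rate is the condition number of the error covariance. The rate is attained in polynomial time, without knowledge of the ranks or sparsity levels and without assuming restricted strong convexity. Persistence and heavy tails affect only the required length of the series. For Gaussian data with bounded, well-conditioned covariance this length is of order $(d_1/d_2)\log d_1$, where $d_1\ge d_2$. The upper bound also allows a growing number of unit roots, and all results hold for tensors of any fixed order.
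\end{abstract}

\section{Introduction}

Large collections of time series are commonly fitted by vector autoregressions whose transition matrices are sparse \cite{BM} or low-rank plus sparse \cite{BLM}. When each observation is a matrix, the parameters can be reduced further. Chen, Xiao and Yang \cite{CXY} used the bilinear form $AY_{t-1}B'$. Xu et al.\ \cite{XSKM} recently obtained rates for its regularized versions, in which each factor benefits from the size of the other dimension. Zhang \cite{Z} considered the additive form
\begin{equation}\label{mar}
Y_t=AY_{t-1}+Y_{t-1}B'+E_t,\qquad Y_t\in\mathbb R^{d_1\times d_2}.
\end{equation}

Ghosh, Roy and Chakraborty \cite{GRC} took $A=L_1+S_1$ and $B=L_2+S_2$ in \eqref{mar}. Here $L_k$ has rank $R_k\ll d_k$ and entries bounded by $\alpha_k/d_k$, and $S_k$ has $s_k$ non-zero entries. For stationary Gaussian data, their Theorem 3.1 bounds the total squared error of the four components by a multiple of
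\begin{equation}\label{old}
\sum_{k=1}^2\Big\{Q_k^2\,\frac{R_kd_k+s_k\log d_k}{T}+\gamma^2\,\frac{\alpha_k^2s_k}{d_k^2}\Big\},
\end{equation}
where $Q_k$ is a sum of suprema of spectral densities and $\gamma$ is a restricted strong convexity constant. Their sequel \cite{GCR} treats three-way tensors and sub-exponential errors. It also works under restricted strong convexity, and its Gaussian theory uses the same spectral quantities. Three issues remain.

\begin{enumerate}
\item[(a)] Each observation contains $d_2$ columns that carry information on $A$ and $d_1$ rows that carry information on $B$. The bound \eqref{old} does not reflect this, and we know of no lower bound for the model.
\item[(b)] The factors $Q_k$ diverge as the process approaches a unit root. Also, the proof of \eqref{old} does not verify the convexity condition on which it rests.
\item[(c)] The pairs $(A,B)$ and $(A+mI,B-mI)$ generate the same data. A bound on the entries of $L_k$ does not remove this ambiguity.
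\end{enumerate}

In this paper we address all three. We show that, with the error measured modulo the shift in (c), the minimax rate is
\begin{equation}\label{rate}
\psi(\kappa)=\sum_k\Big\{\min\Big(\alpha_k^2,\frac{\kappa R_kd_k}{Tn_k}\Big)+\frac{\kappa s_k\log(ed_k^2/s_k)}{Tn_k}+\frac{\alpha_k^2s_k}{d_k^2}\Big\}.
\end{equation}
Here $n_1=d_2$, $n_2=d_1$, and $\kappa$ bounds the condition number of the error covariance. A mild condition on one diagonal identifies the shift, and the same rate then holds for the original error of \cite{GRC}. The upper bound is proved for a new estimator, and we make no claim about the optimality of the convex program in \cite{GRC}.

Section \ref{model} describes the model and the estimator. Section \ref{theo} states the upper bound. Section \ref{perf} evaluates it for specific error distributions and gives the matching lower bound. Section \ref{disc} discusses what is left open, and the proofs are in the Appendix.

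\section{Regularized Additive Matrix Autoregressive Model}\label{model}

\subsection{Background}

The ambiguity in (c) cannot be ignored. The pairs $(A,B)=(I/8,3I/8)$ and $(3I/8,I/8)$ are both sparse, and both give $Y_t=Y_{t-1}/2+E_t$. Their squared distance is $(d_1+d_2)/16$. Under one of them, therefore, any estimator has squared error at least $(d_1+d_2)/64$ with probability at least $1/2$, for every $T$. So \eqref{old} needs a further condition. We work with a representative of the parameter that has prescribed traces, as Greenewald, Zhou and Hero \cite{GZH} do for Kronecker-sum precision matrices. A similar gain in effective sample size occurs in their problem.

\subsection{Regularized Additive MAR Model}

Tensors require no additional argument, so we let $Y_t\in\mathbb R^{d_1\times\dots\times d_K}$, with $K\ge2$ and $d_1\ge\dots\ge d_K\ge2$. Put
\[
p=d_1\cdots d_K,\qquad n_k=p/d_k,\qquad \rho=d_1/d_K .
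\]
Let $Y_{(k)}$ be the $d_k\times n_k$ unfolding of $Y$, and define $Y\times_kA$ by $(Y\times_kA)_{(k)}=AY_{(k)}$. We identify arrays with vectors in $\mathbb R^p$. We observe $Y_0,\dots,Y_T$, with $T\ge2$, from
\begin{equation}\label{tar}
Y_t=\sum_{k=1}^KY_{t-1}\times_kA_k+E_t,\qquad A_k=L_k+S_k .
\end{equation}
The case $K=2$ is \eqref{mar}, and $K=3$ is the model of \cite{GCR}. From now on the sum in \eqref{rate} runs over $k\le K$.

Let $\HH$ be the space of tuples $\theta=(\theta_1,\dots,\theta_K)$, $\theta_k\in\mathbb R^{d_k\times d_k}$, with $\tr\theta_k=0$ for $k<K$. Set $m_k=-\tr(A_k)/d_k$ for $k<K$ and $m_K=-\sum_{k<K}m_k$, and define
\[
S_k^*=S_k+m_kI,\qquad \theta_k^*=L_k+S_k^* .
\]
Let $\Phi(\theta)$ be the $p\times p$ matrix of the map $Y\mapsto\sum_kY\times_k\theta_k$, and put $X_t\theta=\Phi(\theta)Y_{t-1}$. Then $\theta^*\in\HH$ and $Y_t=X_t\theta^*+E_t$. The cross terms in $\norm{\Phi(\theta)}_F^2$ are multiples of $\tr\theta_j\tr\theta_k$ with $j\ne k$, so
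\begin{equation}\label{iso}
\norm{\Phi(\theta)}_F^2=\sum_kn_k\norm{\theta_k}_F^2,\qquad\theta\in\HH .
\end{equation}

\subsection{Estimation of the parameters}

The estimator uses the bounds $\alpha_k$ and two noise levels $0<\sigma_0\le\sigma$, specified in Section \ref{theo}. Put
\[
\epsilon=\frac1{150K},\qquad \lambda=\frac{\sigma_0^2T}{9\log(1/\epsilon)},\qquad \nu_k^2=\frac{2\sigma^2}{\lambda n_k}.
\]
Each mode $k$ has its own Euclidean norm on $\HH$,
\begin{equation}\label{metric}
\norm{\theta}_{[k]}^2=\sum_j\min(n_j,n_k)\norm{\theta_j}_F^2 .
\end{equation}
Given $\theta\in\HH$, the \emph{backward sweep} for mode $k$ starts from $\vartheta_T=\theta$ and computes
\begin{equation}\label{sweep}
\vartheta_{t-1}=\argmin_{\vartheta\in\HH}\big\{\norm{Y_t-X_t\vartheta}_F^2+\lambda\norm{\vartheta-\vartheta_t}_{[k]}^2\big\},\qquad t=T,\dots,1 .
\end{equation}
Let $\mathcal T_k(\theta)$ be the $k$th block of $\vartheta_0$. Algorithm \ref{algo} alternates sweeps with thresholding. In it, $M^\circ=M-(\tr M/d)I$ is the traceless part of a $d\times d$ matrix, $\norm{M}_0$ counts non-zero entries, and $\phi_k(j)=j\log(ed_k^2/j)$ with $\phi_k(0)=0$. The absolute constant $C_0$ is fixed in Lemma \ref{det}.

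\begin{algorithm}[ht]
\caption{Backward sweeps with block thresholding}\label{algo}
\textbf{Input:} $Y_0,\dots,Y_T$; $\sigma_0,\sigma,\alpha_1,\dots,\alpha_K$; number of iterations $J$.\\
\textbf{Initialize:} $L_k^{(0)}=S_k^{(0)}=0$.\\
\textbf{Repeat} for $j=0,\dots,J-1$ and each $k$:
\begin{description}
\item[Step 1:] Set $U_k=\mathcal T_k(L^{(j)}+S^{(j)})$.
\item[Step 2:] Let $\tilde S_k$ minimize $\norm{(U_k-S)^\circ}_F^2+C_0\{\nu_k^2\phi_k(\norm S_0)+\alpha_k^2\norm S_0/d_k^2\}$.
\item[Step 3:] Let $(L_k^{(j+1)},\hat\omega)$ minimize $\norm{(U_k-\tilde S_k)^\circ-L-\omega I}_F^2+C_0\nu_k^2d_k\rank L$, over $\rank L\le d_k/3$ and integer multiples $\omega$ of $\nu_k/\sqrt{d_k}$ with $|\omega|\le\alpha_k/d_k$.
\item[Step 4:] Set $S_k^{(j+1)}=\tilde S_k+d_k^{-1}\tr(U_k-L_k^{(j+1)}-\tilde S_k)\,I$.
\end{description}
\textbf{Output:} $\hat L_k=L_k^{(J)}$ and $\hat S_k=S_k^{(J)}$.
\end{algorithm}

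Step 1 consists of $T$ ridge regressions. Step 2 is solved by sorting. Indeed, fix the numbers of diagonal and off-diagonal entries in the support. It is then optimal to keep the largest off-diagonal entries in absolute value, and to leave out a consecutive run of the sorted diagonal entries. Step 3 needs one singular value decomposition for each of $O(1+\alpha_k\sqrt{Tn_k/d_k})$ values of $\omega$. Step 4 keeps $L^{(j+1)}+S^{(j+1)}$ in $\HH$. An iteration thus takes time polynomial in $p$, $T$ and the $\alpha_k$.

The sweep is a block version of the $W$-decorrelation of Deshpande et al.\ \cite{DMST}. Reversing time is also the idea behind the method of Jain et al.\ \cite{JKNN} for linear systems. Thresholding entries and then singular values is the two-step method of Agarwal, Negahban and Wainwright \cite{ANW}, used here with penalties of the kind in \cite{BiM,BSW}. What we add is the choice of norms \eqref{metric}, a proof that the sweep contracts with $\lambda$ of order $T$, and the combination of the sweep with thresholding modulo the identity.

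\section{Theoretical Results}\label{theo}

The estimation error of \cite{GRC} and its version modulo the shift are
\[
e^2=\sum_k\big(\norm{\hat L_k-L_k}_F^2+\norm{\hat S_k-S_k}_F^2\big),\qquad
\bar e^2=\min_{u_1+\dots+u_K=0}\sum_k\big(\norm{\hat L_k-L_k}_F^2+\norm{\hat S_k-S_k-u_kI}_F^2\big).
\]

\noindent\textbf{Additional notation:} The constants $c,C>0$ depend only on $K$ and may change from line to line. We write $\norm\cdot$ for the operator norm, $\norm\cdot_1$ and $\norm\cdot_\infty$ for entrywise norms, and $\preceq$ for the semidefinite order. The size of an array is measured by the norm
\[
\norm Y_\diamond=\Big(\frac1{n_1}\sum_k\norm{Y_{(k)}}^2\Big)^{1/2},
\]
which is of order $\sqrt\rho$ for standard Gaussian entries. For a fixed mode $k$ we give $\HH$ the norm \eqref{metric}, take adjoints and operator norms accordingly, and set
\[
G_t=X_t^*X_t,\qquad P_t=(I+G_t/\lambda)^{-1},\qquad \Pi_t=P_1\cdots P_t,\qquad W_t=\lambda^{-1}\Pi_tX_t^* ,
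\]
with $\Pi_0=I$. The dependence on $k$ is suppressed. Let $Z_k$ be the $k$th block of $\sum_tW_tE_t$. Note that $W_t$ depends only on $Y_0,\dots,Y_{t-1}$.

\medskip
The argument has three stages. Lemma \ref{dec} splits the output of a sweep into signal, noise and bias. Lemma \ref{det} bounds the estimation error for deterministic errors, provided that the noise and bias are small. Lemma \ref{rand} controls them for random errors, which leads to Theorem \ref{main}.

\begin{lem}\label{dec}
For every realization of the data, every $k$ and every $\theta\in\HH$,
\[
\norm{\mathcal T_k(\theta)-\theta_k^*-Z_k}_F\le\norm{\Pi_T}\Big(\sum_j\norm{\theta_j-\theta_j^*}_F^2\Big)^{1/2}.
\]
Moreover, $\norm{X_t}\le\norm{Y_{t-1}}_\diamond$, $\norm{W_t}\le\norm{Y_{t-1}}_\diamond/\lambda$ and $\sum_tW_tW_t^*\preceq I/(2\lambda)$.
\end{lem}

The last inequality holds however large the data are. This is why no spectral density appears in the rate. We now list the assumptions. The process is adapted to a filtration $(\F_t)_{t\ge0}$, we write $\mu_t=Y_t-E_t$, and $\delta\in(0,1/6]$ is fixed.

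\begin{assumption}\label{a1}
There are $\F_t$-measurable positive semidefinite $p\times p$ matrices $H_t$ with $\E[H_t\mid\F_{t-1}]\preceq\sigma^2I$ such that, for every $\F_{t-1}$-measurable $u\in\mathbb R^p$,
\[
\E\big[\exp(u'E_t-\tfrac12u'H_tu)\mid\F_{t-1}\big]\le1 .
\]
\end{assumption}

\begin{assumption}\label{a2}
For each $k$, $\norm{L_k}_\infty\le\alpha_k/d_k$, $\rank L_k\le R_k\le d_k/3$ and $\norm{S_k}_0\le s_k\le d_k^2$.
\end{assumption}

\begin{assumption}\label{a3}
There is a level $b>0$ with the following properties.
\begin{enumerate}
\item[(i)] Almost surely, for all $1\le t\le T$, $y\in\mathbb R$ and $u\in\mathbb R^p$,
\[
\E\big[(y+u'E_t)^2\one\{\norm{E_t}_\diamond\le b\}\mid\F_{t-1}\big]\ge\sigma_0^2\,u'u .
\]
\item[(ii)] $\Pr(\norm{\mu_t}_\diamond>b)\le\delta$ for each $1\le t\le T$.
\item[(iii)] With probability at least $1-\delta$, every $1\le t\le T$ satisfies $\norm{H_t}\le\sigma^2$ or $\norm{H_t}\,\norm{Y_{t-1}}_\diamond^2\le\sigma^2b^2$.
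\item[(iv)] $T\ge C(b^2/\sigma_0^2)\log(d_1/\delta)$, for a sufficiently large $C$.
\end{enumerate}
\end{assumption}

\begin{itemize}
\item Assumption \ref{a1} holds for sub-Gaussian errors with $H_t=\sigma^2I$. It also holds for every martingale difference sequence with conditional covariances $\Sigma_t\preceq\sigma^2I/2$, with $H_t=E_tE_t'+\Sigma_t$; see \eqref{bt}. This form of self-normalization is due to Bercu and Touati \cite{BT}.
\item Assumption \ref{a2} is the structural assumption of \cite{GRC}, with the spikiness condition of \cite{ANW}.
\item Assumption \ref{a3} says that truncation at $b$ leaves some noise in every direction, and that the series is long compared with $b^2$. It requires neither stationarity nor mixing. The level $b$ enters neither the estimator nor the error bound. Section \ref{perf} verifies the assumption.
\end{itemize}

Let $e_0^2=\sum_k(\norm{L_k}_F^2+\norm{S_k^*}_F^2)$ be the error of the initial value.

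\begin{lem}\label{det}
Let the errors be deterministic, and let Assumption \ref{a2} hold. Suppose that there are $x\ge1$ and an absolute constant $C_1$ such that, for every $k$, we have $\norm{\Pi_T}\le\epsilon$ and
\begin{align}
\ip{Z_k}{M}^2&\le C_1\nu_k^2\{\phi_k(\norm S_0)+x\}\norm M_F^2&&\text{for all $S$ and all }M\in\operatorname{span}(I,S_k,S),\label{n1}\\
\ip{Z_k}{M^\circ}^2&\le C_1\nu_k^2\{d_k\rank M+x\}\norm{M^\circ}_F^2&&\text{for all }M.\label{n2}
\end{align}
Then Algorithm \ref{algo} with $C_0=\max(32,4C_1)$ satisfies
\[
\sum_k\big(\norm{\hat L_k-L_k}_F^2+\norm{\hat S_k-S_k^*}_F^2\big)\le C\big\{\psi(\sigma^2/\sigma_0^2)+\nu_1^2x+4^{-J}e_0^2\big\}.
\]
\end{lem}

We next turn to random errors.

\begin{lem}\label{rand}
Under Assumptions \ref{a1} and \ref{a3}, there is an event $\mathcal E$ of probability at least $1-5\delta$ such that, for every $k$, $\norm{\Pi_T}\le\epsilon$ on $\mathcal E$ and
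\[
\E\big[e^{\ip U{Z_k}}\one_{\mathcal E}\big]\le e^{\nu_k^2\norm U_F^2/2}\qquad\text{for all }U\in\mathbb R^{d_k\times d_k}.
\]
\end{lem}

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-6\delta$, the output of Algorithm \ref{algo} satisfies
\begin{equation}\label{bound}
\bar e^2\le C\Big\{\psi(\sigma^2/\sigma_0^2)+\frac{\sigma^2}{\sigma_0^2}\,\frac{\log(1/\delta)}{Tn_1}+4^{-J}e_0^2\Big\}.
\end{equation}
\item[(b)] Suppose that, for each $k<K$, at most $d_k/3$ diagonal entries of $S_k$ are non-zero. For $k<K$ let $\hat m_k$ be a median of the diagonal of $\hat S_k$, and put $\hat m_K=-\sum_{k<K}\hat m_k$. If $\hat S_k$ is replaced by $\hat S_k-\hat m_kI$, then \eqref{bound} holds for $e^2$.
\item[(c)] If the rank restriction $d_k/3$ is removed from both Assumption \ref{a2} and Step 3, then (a) and (b) hold with $C\sum_k\alpha_k^2/d_k$ added to the bound.
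\end{enumerate}
\end{thm}

The last term of \eqref{bound} is negligible after logarithmically many iterations. The extra term in (c) is absorbed by $\psi$ when $s_k\ge d_k$ for all $k$. In $\psi$, the quantities $R_kd_k$ and $s_k\log(ed_k^2/s_k)$ measure the complexity of $L_k$ and $S_k$, and $Tn_k$ counts the vectors on which $A_k$ has acted. The cap $\alpha_k^2$ bounds the error of estimating $L_k$ by zero. The term $\alpha_k^2s_k/d_k^2$ is the cost of separating $L_k$ from $S_k$.

\section{Performance Evaluation}\label{perf}

We evaluate the estimator analytically, first by the length of series it needs and then against the best possible error.

\subsection{Required sample size}

\begin{cor}\label{cor}
Let the $E_t$ be i.i.d.\ and centered, with covariance $I\preceq\Sigma\preceq\kappa I$. Suppose that $Y_0=0$, or that $Y_t$ is the stationary solution of a stable model. Suppose also that $\Cov(Y_t)\preceq\Lambda I+\Xi_t$ for $0\le t\le T$, where $\Lambda\ge1$, $\Xi_t\succeq0$ and $\tr\Xi_t\le\tau$. Then Assumptions \ref{a1} and \ref{a3} hold with $\sigma_0^2=1/2$ and $\sigma^2=2\kappa$ in each of the following cases.
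\begin{enumerate}
\item[(a)] The errors are Gaussian, and $T\ge C\ell\{\Lambda\rho+(\Lambda+\tau)\ell/n_1\}$ with $\ell=\log(d_1/\delta)$.
\item[(b)] $E_t=\Sigma^{1/2}\xi_t$, where $\xi_t$ has independent coordinates with $\E e^{|\xi_{ti}|/\beta}\le2$; moreover $\tau=0$ and $T\ge C_\beta\Lambda\rho\log^6(pT/\delta)$. Here $C_\beta$ depends only on $K$ and $\beta$.
\item[(c)] The process is stationary, the error distribution is otherwise arbitrary, and $T$ exceeds a threshold that depends on $\delta$ and the law of the process.
\end{enumerate}
In each case, under Assumption \ref{a2}, Theorem \ref{main} gives the rate $\psi(\kappa)$ with a constant depending only on $K$.
\end{cor}

For nonsingular $\Sigma$, the normalization $\Sigma\succeq I$ is a choice of units. Under the hypotheses of \cite{GRC}, $\Cov(Y_t)$ is a block Toeplitz matrix of norm at most $2\pi Q_k$, so we may take $\kappa\le\Lambda\le2\pi\min_kQ_k$. Thus the factor $Q_k^2$ in \eqref{old} is replaced by $\kappa/n_k\le2\pi Q_k/n_k$, and $\gamma$ disappears. For example, let $d_1=d_2=d$, let $s_k$ be of order $d$, and let $R_k$, $\alpha_k$ and $\Lambda$ be bounded. Then \eqref{old} is small only when $T\gg d\log d$, whereas $\psi$ is small as soon as $T\gg\log d$ and $d$ is large.

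Case (a) also allows unit roots. Let $Y_0=0$, and let $\Phi=\Phi(\theta^*)$ be symmetric with spectrum in $[-1,1]$ and at most $r$ eigenvalues outside $[-1/2,1/2]$. Since $\Cov(Y_t)\preceq\kappa\sum_{j<t}\Phi^{2j}$, we may take $\Lambda=4\kappa/3$ and $\tau=\kappa rT$. Hence up to $cn_1/(\kappa\ell^2)$ unit roots change neither the rate nor the order of the required $T$. One example with $r=1$ takes $A=B$ to be the $d\times d$ matrix with all entries $1/(2d)$, so that all series share a stochastic trend.

\subsection{Estimation quality}

Fix integers $1\le R_k\le d_k/3$ and $1\le s_k\le d_k^2$, and numbers $\alpha_k\ge0$, $\kappa\ge1$ and $\Lambda\ge2\kappa$. Let $\mathcal P$ be the class of stable, stationary models \eqref{tar} that satisfy Assumption \ref{a2} and $\Cov(Y_t)\preceq\Lambda I$, with i.i.d.\ $N(0,\Sigma)$ errors. As in \cite{GRC,GCR}, $\Sigma$ is a Kronecker sum of positive semidefinite matrices, and we require $I\preceq\Sigma\preceq\kappa I$.

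\begin{thm}\label{mm}
\begin{enumerate}
\item[(a)] If $T\ge d_1/n_1$, every estimator satisfies $\sup_{\mathcal P}\Pr\{\bar e^2\ge c\,\psi(\kappa)\}\ge1/4$.
\item[(b)] If $T\ge C\Lambda\rho\log d_1$ and $J\ge C\log\{pT\Lambda(1+\max_k\alpha_k)\}$, then Algorithm \ref{algo} with $\sigma_0^2=1/2$ and $\sigma^2=2\kappa$ satisfies $\sup_{\mathcal P}\Pr\{\bar e^2>C\psi(\kappa)\}\le d_1^{-2}$.
\end{enumerate}
Both statements hold for $e^2$ on the subclass described in Theorem \ref{main}(b), with the median correction given there.
\end{thm}

Thus the dependence of \eqref{rate} on each of $T,d_k,R_k,s_k,\alpha_k$ and $\kappa$ is optimal, including the logarithm.

\section{Discussion}\label{disc}

We have determined the minimax rate of the low-rank plus sparse additive autoregression and attained it in polynomial time. Once the series is long enough, the rate does not depend on its persistence, and the Gaussian rate remains valid for errors with only two moments.

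The required length is not settled completely. For matrices, Theorem \ref{mm}(a) at $T=\lceil\rho\rceil$ gives an error of order at least $\min(\alpha_1^2,R_1)$, and a shorter series cannot do better. So for bounded $\Lambda$, the condition in Theorem \ref{mm}(b) is within a factor $\log d_1$ of what is needed for a small error. We do not know whether this logarithm or the factor $\Lambda$ can be removed, and the factor $\rho$ may not be optimal for unbalanced tensors. Our conditions also exclude the case in which all $p$ coordinates are independent random walks. Finally, the estimator adapts to $R_k$ and $s_k$, but it uses $\sigma_0$, $\sigma$ and $\alpha_k$. A data-driven choice of these would be useful.

\begin{thebibliography}{99}\small
\bibitem{BM} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 2015.
\bibitem{BLM} S. Basu, X. Li and G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. \emph{IEEE Trans. Signal Process.} 67, 2019.
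\bibitem{CXY} R. Chen, H. Xiao and D. Yang. Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222, 2021.
\bibitem{XSKM} Y. Xu, P. Sarkar, K. Khare and G. Michailidis. High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171, 2026.
\bibitem{Z} H.-F. Zhang. Additive autoregressive models for matrix valued time series. \emph{J. Time Series Anal.} 45, 2024.
\bibitem{GRC} D. Ghosh, S. Roy and N. Chakraborty. High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403, 2025.
\bibitem{GCR} D. Ghosh, N. Chakraborty and S. Roy. Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366, 2026.
\bibitem{GZH} K. Greenewald, S. Zhou and A. Hero. Tensor graphical lasso (TeraLasso). \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
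\bibitem{JKNN} P. Jain, S. Kowshik, D. Nagaraj and P. Netrapalli. Streaming linear system identification with reverse experience replay. \emph{NeurIPS}, 2021.
\bibitem{ANW} A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.
\bibitem{BiM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.
\bibitem{BSW} F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 2011.
\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem{Ar} H. Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 1990.
\bibitem{Tr} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
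\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{HNTW} D. Huang, J. Niles-Weed, J. Tropp and R. Ward. Matrix concentration for products. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{Tr2} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}

We use three published facts.
\begin{enumerate}
\item[(F1)] (Lieb--Thirring; see \cite{Ar}.) For positive semidefinite $P,N$ and $q\ge1$, $\tr(PNP)^q\le\tr(N^qP^{2q})$.
\item[(F2)] (Lieb's theorem, in the form given in \cite{Tr}.) For a fixed symmetric $H$ and a bounded random symmetric $X$, $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$.
\item[(F3)] (\cite[Lemma 3.1]{CP}.) The $d\times d'$ matrices of rank at most $r$ and unit Frobenius norm contain a $\frac14$-net of size at most $36^{r(d+d'+1)}$.
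\end{enumerate}

\subsection*{Basic Inequality}

Let $y,\hat v,v_0$ lie in a Euclidean space, and let $\pi,w,z,g\ge0$. Suppose that
\[
\norm{y-\hat v}^2+\pi\le\norm{y-v_0}^2+g^2,\qquad \ip{y-v_0}{\hat v-v_0}\le(w+z)\norm{\hat v-v_0},\qquad 2z^2\le\pi+g^2 .
\]
Then
\begin{equation}\label{basic}
\norm{\hat v-v_0}\le4w+2g .
\end{equation}
\emph{Proof.} Put $r=\norm{\hat v-v_0}$. Expanding the square gives
$r^2+\pi\le2(w+z)r+g^2\le2wr+r^2/2+2z^2+g^2$. Hence $r^2\le4wr+4g^2$, which implies \eqref{basic}. \qed

\subsection*{Proof of Lemma \ref{dec}}

The normal equations of \eqref{sweep} give $\vartheta_{t-1}-\theta^*=P_t(\vartheta_t-\theta^*)+\lambda^{-1}P_tX_t^*E_t$. Therefore
\[
\vartheta_0-\theta^*=\Pi_T(\theta-\theta^*)+\sum_tW_tE_t .
\]
The first claim follows, because $n_k\norm{\Delta_k}_F^2\le\norm\Delta_{[k]}^2\le n_k\sum_j\norm{\Delta_j}_F^2$ for all $\Delta\in\HH$.

Every weight in \eqref{metric} is at least $n_1$. By the Cauchy--Schwarz inequality,
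\[
\norm{\Phi(\Delta)Y}_F\le\sum_j\norm{Y_{(j)}}\norm{\Delta_j}_F\le\norm Y_\diamond\norm\Delta_{[k]} .
\]
This bounds $\norm{X_t}$, and also $\norm{W_t}$ since $\norm{\Pi_t}\le1$. Finally, $I-P_t^2=P_t(2G_t/\lambda+G_t^2/\lambda^2)P_t\succeq2P_tG_tP_t/\lambda$. Hence
\[
W_tW_t^*=\lambda^{-2}\Pi_{t-1}P_tG_tP_t\Pi_{t-1}^*\preceq\frac1{2\lambda}\big(\Pi_{t-1}\Pi_{t-1}^*-\Pi_t\Pi_t^*\big),
\]
and the sum telescopes. \qed

\subsection*{Proof of Lemma \ref{det}}

We begin with two properties of a $d\times d$ matrix $M$:
\begin{equation}\label{circ}
\norm{M^\circ}_1^2\le8\norm M_0\norm{M^\circ}_F^2,\qquad\text{and}\qquad \norm M_F^2\le3\norm{M^\circ}_F^2\ \text{ if }\rank M\le2d/3 .
\end{equation}
Note that $\norm{M^\circ}_F^2=\norm M_F^2-(\tr M)^2/d$ and $(\tr M)^2\le\rank(M)\norm M_F^2$. This gives the second property. For the first, put $j=\norm M_0$. If $j\ge d/2$, then $M^\circ$ has at most $3j$ non-zero entries. If $j<d/2$, then $\rank M<d/2$, so $\norm M_F^2\le2\norm{M^\circ}_F^2$; moreover $\norm{M^\circ}_1\le2\norm M_1\le2\sqrt j\norm M_F$.

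Now consider one iteration for one mode. Drop the index $k$, and call the new iterates $L^+$ and $S^+$. Write $U=L+S^*+Z+D$, which defines $D$. Put $a=\alpha/d$ and
\[
g^2=C_0\big\{\min(\alpha^2,\nu^2Rd)+\nu^2(\phi(s)+x)+a^2s\big\}.
\]

\emph{Step 2.} Let $\Delta=(\tilde S-S)^\circ$ and $\tilde s=\norm{\tilde S}_0$. Since $\Delta$ is traceless, \eqref{circ} and \eqref{n1} give
\[
\ip{(U-S)^\circ}\Delta=\ip{L+Z+D}\Delta\le(\norm D_F+z)\norm\Delta_F,\qquad z=a\sqrt{8(\tilde s+s)}+\nu\sqrt{C_1(\phi(\tilde s)+x)} .
\]
Let $\pi$ be the penalty of $\tilde S$. Then $2z^2\le32a^2(\tilde s+s)+4C_1\nu^2(\phi(\tilde s)+x)\le\pi+g^2$. The penalty of $S$ is at most $g^2$, because $\phi$ increases on $[0,d^2]$. So \eqref{basic} applies and gives
\begin{equation}\label{st2}
\norm\Delta_F\le2g+4\norm D_F .
\end{equation}

\emph{Step 3.} Let $\bar L=L$ if $\nu^2Rd\le\alpha^2$, and let $\bar L=0$ otherwise. Since $\norm L_F\le\alpha$, in both cases
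\[
\norm{L-\bar L}_F\le g,\qquad C_0\nu^2(d\rank\bar L+x)\le g^2 .
\]
We have $|\tr L|/d\le a$. Rounding toward zero therefore gives an admissible $\omega_0$ with $|\omega_0+\tr L/d|\le\nu/\sqrt d$. Take $y=(U-\tilde S)^\circ$, $v_0=\bar L+\omega_0I$ and $\hat v=L^++\hat\omega I$. Then
\[
y-v_0=Z^\circ+\big\{L-\bar L-(\omega_0+\tr L/d)I-\Delta+D^\circ\big\}.
\]
By \eqref{st2} and $\nu\le g$, the term in braces has norm at most $w=4g+5\norm D_F$. The traceless part of $\hat v-v_0$ is $(L^+-\bar L)^\circ$. So \eqref{n2} gives $\ip{Z^\circ}{\hat v-v_0}\le z\norm{\hat v-v_0}_F$, where now
\[
z^2=C_1\nu^2(d\rank L^++d\rank\bar L+x).
\]
With $\pi$ the penalty of $L^+$, we again have $2z^2\le\pi+g^2$. Thus \eqref{basic} gives
\begin{equation}\label{st3}
\norm{(L^+-\bar L)^\circ}_F\le\norm{\hat v-v_0}_F\le18g+20\norm D_F .
\end{equation}
As $\rank(L^+-\bar L)\le2d/3$, \eqref{circ} yields $\norm{L^+-L}_F\le33g+35\norm D_F$.

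\emph{Step 4.} We have $(S^+-S^*)^\circ=\Delta$ and $\tr(S^+-S^*)=\tr(Z+D)-\tr(L^+-L)$. Taking $M=I$ in \eqref{n1} shows that $|\tr Z|/\sqrt d\le g$. Hence
\[
\norm{S^+-S^*}_F\le\norm\Delta_F+g+\norm D_F+\norm{L^+-L}_F\le36g+40\norm D_F .
\]

\emph{Iteration.} Let $h_j=\sum_k(\norm{L_k^{(j)}-L_k}_F+\norm{S_k^{(j)}-S_k^*}_F)$. In iteration $j$, Lemma \ref{dec} gives $\norm D_F\le\epsilon h_j$ for each mode. Therefore
\[
h_{j+1}\le69\sum_kg_k+75K\epsilon h_j=69\sum_kg_k+h_j/2 ,
\]
and so $h_J\le138\sum_kg_k+2^{-J}h_0$. Square this inequality, and use $\nu_k^2=18\log(1/\epsilon)\sigma^2/(\sigma_0^2Tn_k)\le\nu_1^2$. \qed

\subsection*{Proof of Lemma \ref{rand}}

Put $q=\log(K^2d_1^2/\delta)\ge1$, so that $e^{-q}\dim\HH\le\delta/K$. Assumption \ref{a3}(iv) ensures that $\lambda\ge8qb^2$. Fix $k$.

\emph{Contraction.} We track a Schatten norm of the product, as is done for independent factors in \cite{HNTW}. Let $t\ge2$, and work on the event $\{\norm{\mu_{t-1}}_\diamond\le b\}$, which belongs to $\F_{t-2}$. If also $\norm{E_{t-1}}_\diamond\le b$, then $\norm{G_t}\le4b^2\le\lambda/(2q)$ by Lemma \ref{dec}. For $0\le y\le1/(2q)$ we have $(1+y)^{-2q}\le(1+2qy)^{-1}\le1-qy$. Consequently
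\[
P_t^{2q}\preceq I-\frac q\lambda\,G_t\,\one\{\norm{E_{t-1}}_\diamond\le b\}.
\]
For $\Delta\in\HH$ we have $\ip\Delta{G_t\Delta}_{[k]}=\norm{\Phi(\Delta)(\mu_{t-1}+E_{t-1})}_F^2$. Apply Assumption \ref{a3}(i) to each row of $\Phi(\Delta)$, and then use \eqref{iso}:
\[
\E\big[\ip\Delta{G_t\Delta}_{[k]}\one\{\norm{E_{t-1}}_\diamond\le b\}\mid\F_{t-2}\big]\ge\sigma_0^2\norm{\Phi(\Delta)}_F^2\ge\sigma_0^2\norm\Delta_{[k]}^2 .
\]
Put $\chi_t=\one\{\norm{\mu_t}_\diamond\le b\}$. Since $P_t\preceq I$ always, we have shown that
\[
\E[P_t^{2q}\mid\F_{t-2}]\preceq\exp(-q\sigma_0^2\chi_{t-1}/\lambda)\,I .
\]
Let $N_t=\Pi_t^*\Pi_t=P_tN_{t-1}P_t$. Both $N_{t-1}$ and $\chi_1,\dots,\chi_{t-1}$ are $\F_{t-2}$-measurable. By (F1), the variables
\[
\mathcal M_t=\tr(N_t^q)\exp\Big(\frac{q\sigma_0^2}\lambda\sum_{i=1}^{t-1}\chi_i\Big)
\]
satisfy $\E[\mathcal M_t\mid\F_{t-2}]\le\mathcal M_{t-1}$. Also $\mathcal M_1\le\dim\HH$. Thus $\mathcal M_T\le e^q$ outside an event of probability $\delta/K$.

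By Assumption \ref{a3}(ii) and Markov's inequality, $\sum_{i<T}\chi_i\ge(T-1)/2\ge T/4$ outside an event of probability $2\delta$. This event does not depend on $k$. When both bounds hold,
\[
\norm{\Pi_T}^2\le\exp\{1-\sigma_0^2T/(4\lambda)\}=e\,\epsilon^{9/4}\le\epsilon^2 .
\]

\emph{Noise.} Let $\mathcal V=\sum_tW_tH_tW_t^*$. Since $W_t$ is $\F_{t-1}$-measurable, repeated use of Assumption \ref{a1} gives
\begin{equation}\label{super}
\E\exp\Big(\Big\langle u,\sum_tW_tE_t\Big\rangle_{[k]}-\tfrac12\ip u{\mathcal Vu}_{[k]}\Big)\le1,\qquad u\in\HH .
\end{equation}
We bound $\mathcal V$ by the matrix supermartingale method of \cite{Tr2}. Put
\[
r=\frac{\sigma^2}{2q\lambda},\qquad B_t=r^{-1}W_tH_tW_t^*\,\one\{\norm{H_t}\norm{Y_{t-1}}_\diamond^2\le\sigma^2b^2\},\qquad \bar B_t=\E[B_t\mid\F_{t-1}].
\]
By Lemma \ref{dec}, $0\preceq B_t\preceq I$ and $\sum_t\bar B_t\preceq qI$. Since $e^{B_t}\preceq I+(e-1)B_t$, we have $\log\E[e^{B_t}\mid\F_{t-1}]\preceq(e-1)\bar B_t$. By (F2) and the monotonicity of the trace exponential, $\tr\exp\sum_{i\le t}\{B_i-(e-1)\bar B_i\}$ is a supermartingale that starts at $\dim\HH$. Hence, outside an event of probability $\delta/K$,
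\[
\sum_tB_t\preceq qI+(e-1)qI=eqI .
\]
If the event in Assumption \ref{a3}(iii) also holds, then
\[
\mathcal V\preceq\sigma^2\sum_tW_tW_t^*+r\sum_tB_t\preceq\frac{(1+e)\sigma^2}{2\lambda}I\preceq\frac{2\sigma^2}\lambda I .
\]

Let $\mathcal E$ be the intersection of all these good events over $k$. Its probability is at least $1-5\delta$. Given $U$, let $u\in\HH$ have $k$th block $U^\circ/n_k$ if $k<K$, or $U/n_k$ if $k=K$, and let its other blocks vanish. Then $\ip u{\sum_tW_tE_t}_{[k]}=\ip U{Z_k}$ and $\norm u_{[k]}^2\le\norm U_F^2/n_k$. Restricting \eqref{super} to $\mathcal E$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{main}}

We first record a standard net bound.

\begin{lem}\label{net}
Let $Z$ be a random $d\times d'$ matrix and $\mathcal E$ an event with $\E[e^{\ip UZ}\one_{\mathcal E}]\le e^{v\norm U_F^2/2}$ for all $U$. Let $\mathcal C$ be a subspace of dimension at most $f$, or the set of matrices of rank at most $r$, in which case put $f=r(d+d')$. Then, for $y\ge0$ and an absolute constant $C$,
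\[
\Pr\Big(\mathcal E\cap\Big\{\sup_{U\in\mathcal C,\ \norm U_F=1}\ip UZ^2>Cv(f+y)\Big\}\Big)\le e^{-y}.
\]
\end{lem}

\begin{proof}
For a subspace, use a $\frac12$-net of its unit sphere of size at most $5^f$. For rank $r$, use (F3), and note that a difference of two such matrices is a sum of two orthogonal matrices of rank at most $r$. In both cases the supremum of $\ip UZ$ is at most twice its maximum over the net. Each point of the net satisfies $\Pr(\mathcal E\cap\{\ip UZ>z\})\le e^{-z^2/(2v)}$, and a union bound finishes the proof.
\end{proof}

(a) Take $\mathcal E$ from Lemma \ref{rand} and $x=\log(3K/\delta)$. Fix $k$ and drop the index. For each support of size $j$, apply Lemma \ref{net} with $y=x+2\phi(j)$ to the span of $I$, the true $S$ and the matrices with that support. This span has dimension at most $j+2$. Since $\binom{d^2}j\le e^{\phi(j)}$ and $\phi(j)\ge j$, inequality \eqref{n1} holds on $\mathcal E$ except with probability $e^{-x}\sum_{j\ge0}e^{-j}\le2e^{-x}$.

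The matrix $Z^\circ$ also satisfies the hypothesis of Lemma \ref{net}. Apply the lemma for each rank $r\ge1$ with $y=x+r$. On $\mathcal E$, except with probability $e^{-x}$,
\[
\ip Z{M^\circ}^2=\ip{Z^\circ}M^2\le C\nu^2(d\rank M+x)\norm M_F^2\qquad\text{for all }M .
\]
If $\rank M\le2d/3$, then \eqref{n2} follows from \eqref{circ}. Otherwise apply the last display to $M^\circ$, whose rank is at most $d\le\frac32\rank M$. These arguments fix the absolute constant $C_1$. The hypotheses of Lemma \ref{det} therefore hold with probability at least $1-5\delta-3Ke^{-x}=1-6\delta$. Since $\sum_km_k=0$, its conclusion implies \eqref{bound}.

(b) Let $k<K$. At least $d_k/2$ diagonal entries of $\hat S_k$ are at distance at least $|\hat m_k-m_k|$ from $m_k$. At least $d_k/6$ of these are in positions where $S_k^*$ equals $m_k$. Thus
\[
d_k(\hat m_k-m_k)^2\le6\norm{\hat S_k-S_k^*}_F^2 .
\]
Since $d_K$ is the smallest dimension, $\sqrt{d_K}\,|\hat m_K-m_K|\le\sum_{k<K}\sqrt{d_k}\,|\hat m_k-m_k|$. Now use
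$\norm{\hat S_k-\hat m_kI-S_k}_F\le\norm{\hat S_k-S_k^*}_F+\sqrt{d_k}\,|\hat m_k-m_k|$ and Lemma \ref{det}.

(c) The rank restriction was used only to pass from \eqref{st3} to a bound on $\norm{L^+-\bar L}_F$. Without it, $|\hat\omega-\omega_0|\le2a$ gives $\norm{L^+-\bar L}_F\le\norm{\hat v-v_0}_F+2\alpha/\sqrt d$. This adds at most $4\sum_k\alpha_k/\sqrt{d_k}$ to the recursion for $h_j$. \qed

\subsection*{Proof of Corollary \ref{cor}}

We start with three observations. First, $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. So every centered $\zeta$ with finite variance satisfies
\begin{equation}\label{bt}
\E\exp\{\zeta-(\zeta^2+\E\zeta^2)/2\}\le1 .
\end{equation}
Second, suppose that an array $V$ satisfies the moment bound of Lemma \ref{net} with parameter $v$ and event $\mathcal E$. Apply that lemma with $r=1$ to each unfolding, and use $(d_k+n_k)/n_1\le2\rho$. On $\mathcal E$, except with probability $Ke^{-y}$,
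\begin{equation}\label{dia}
\norm V_\diamond^2\le Cv(\rho+y/n_1).
\end{equation}
Third, in cases (a) and (b) every variable $\zeta=y+u'E_t$ has $\E\zeta^4\le C'(\E\zeta^2)^2$, where $C'$ is absolute in (a) and depends on $\beta$ in (b). By the Cauchy--Schwarz inequality, Assumption \ref{a3}(i) then holds with $\sigma_0^2=1/2$ whenever $\Pr(\norm{E_t}_\diamond>b)\le1/(4C')$. Note also that $\Cov(Y_t)=\Cov(\mu_t)+\Sigma$, so the covariance hypothesis applies to $\mu_t$ and $E_t$.

(a) Take $H_t=\Sigma$. Then Assumptions \ref{a1} and \ref{a3}(iii) hold. Let $V$ be $\mu_t$ or $E_t$, and let $Q$ project onto the eigenvectors of $\Cov V$ with eigenvalue above $2\Lambda$. Then
\[
\tr(Q\Cov V)\le\Lambda\rank Q+\tau\le\tfrac12\tr(Q\Cov V)+\tau ,
\]
so $\E\norm{QV}_F^2\le2\tau$. As $QV$ is Gaussian, $\norm{QV}_F^2\le C\tau y$ except with probability $e^{-y}$, for $y\ge1$. Also $\norm{QV}_\diamond^2\le K\norm{QV}_F^2/n_1$. Apply \eqref{dia} to $(I-Q)V$ with $v=2\Lambda$, and take $y=C\ell$. This shows that $b^2=C\{\Lambda\rho+(\Lambda+\tau)\ell/n_1\}$ satisfies (i) and (ii). Condition (iv) is the stated bound on $T$.

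(b) Each of $Y_t$, $\mu_t$ and $E_t$ has the form $V=M\xi$, where $\xi$ lists countably many of the independent coordinates. Suppose that $MM'\preceq vI$, and put $H=M\{I+\operatorname{diag}(\xi_i^2)\}M'$. By \eqref{bt}, independence and Fatou's lemma, $\E\exp(u'V-u'Hu/2)\le1$. For $V=E_t$ this defines $H_t$ and proves Assumption \ref{a1}, because $\E H_t=2\Sigma$.

Let $M_i$ be the columns of $M$. For $h\ge1$,
\[
\norm H\le(1+h^2)v+\sum_i\norm{M_i}_2^2\,\xi_i^2\,\one\{|\xi_i|>h\},
\]
and the sum has mean at most $C_\beta\,pv\,e^{-h/(2\beta)}$. Put $\bar\ell=\log(pT/\delta)$ and $\delta'=c_\beta\delta/T$ with $c_\beta$ small, and take $h=C_\beta\bar\ell$. Then $\norm H\le3h^2v$ except with probability $\delta'$. On this event $V$ satisfies the moment bound of Lemma \ref{net} with parameter $3h^2v$. So \eqref{dia} gives $\norm V_\diamond^2\le C_\beta v\rho\bar\ell^3$ except with probability $2\delta'$. Use $v=\Lambda$ for the three arrays and $v=\kappa$ for $H_t$. A union bound over $t$ shows that $b^2=C_\beta\Lambda\rho\bar\ell^5$ satisfies (i)--(iii), and (iv) follows from the bound on $T$.

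(c) Take $H_t=E_tE_t'+\Sigma$, so that Assumption \ref{a1} follows from \eqref{bt}. Define $b$ by equality in (iv). Then $b^2$ is proportional to $T$. As $T\to\infty$, the truncated second-moment matrix of $(1,E_t)$ tends to $\operatorname{diag}(1,\Sigma)\succeq I$, which gives (i). Stationarity gives (ii). The variables $\eta_t=\norm{H_t}\norm{Y_{t-1}}_\diamond^2$ are identically distributed, and they are integrable because $E_t$ is independent of $Y_{t-1}$. Hence $T\Pr(\eta_1>\sigma^2b^2)\to0$, which gives (iii). \qed

\subsection*{Proof of Theorem \ref{mm}}

(a) It is enough to prove the bound for each of the $3K$ terms of $\psi$ separately. Fix $k$, drop the index, and put $h=\lfloor d/2\rfloor\ge d/3$. Set the components of all other modes to zero.

\emph{A regression submodel.} Let $A$ vanish outside the block formed by rows $1,\dots,h$ and columns $h+1,\dots,2h$. Call this block $M$. Let the entries of $E_t$ be independent, with variance $\kappa$ in the first $h$ rows of the $k$th unfolding and variance $1$ elsewhere. This covariance is a Kronecker sum. Since $A^2=0$, the model is stable, with stationary solution $Y_t=E_t+E_{t-1}\times_kA$. If $\norm M^2\le\kappa$, then $\Cov(Y_t)\preceq2\kappa I\preceq\Lambda I$.

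Reveal, in addition to the data, rows $h+1,\dots,2h$ of the unfolding of $E_{-1}$. The observations then consist of $(T+1)n$ independent pairs $(z,Mz+\sqrt\kappa z')$, with $z,z'$ independent standard Gaussian vectors, and of independent variables whose law does not involve $M$. Therefore
\begin{equation}\label{kl}
\mathrm{KL}(P_M\,\|\,P_{\tilde M})\le Tn\norm{M-\tilde M}_F^2/\kappa .
\end{equation}

\emph{Claim.} Let $\Theta$ be a finitely supported random $h\times h$ matrix with the same law as $-\Theta$. Suppose that $\norm\Theta_F^2=N>0$ always, and that $\E e^{\ip U\Theta}\le e^{\norm U_F^2/2}$ for all $U$. Let $0<\eta^2\le c_1\kappa/(Tn)$, where $c_1\le1/100$ is a small absolute constant. Then for every estimator $\hat M$ there is an $M$ in the support of $\eta\Theta$ with
\[
\norm M^2\le\kappa\qquad\text{and}\qquad P_M\big(\norm{\hat M-M}_F^2\ge\eta^2N/4\big)\ge1/4 .
\]

To prove this, note that $\norm\Theta^2\le Ch$ with probability at least $1/2$, by Lemma \ref{net}. Take as prior the law of $\eta\Theta$ conditioned on this event. Under the prior, $\norm M^2\le Cc_1\kappa d/(Tn)\le\kappa$, because $T\ge d_1/n_1\ge d/n$.

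If $N<8$, compare $M$ and $-M$ for one point $M$ of the prior. By \eqref{kl} and Pinsker's inequality, their total variation distance is at most $0.4$. Under one of them the squared error is thus at least $\eta^2N$ with probability at least $0.3$.

Now let $N\ge8$. For a fixed $U$, the inequality $\norm{\Theta-U}_F^2<N/4$ forces $U\ne0$ and
\[
\frac{\ip\Theta U}{\norm U_F}\ge\frac{3N/4+\norm U_F^2}{2\norm U_F}\ge\sqrt{3N/4}.
\]
This has probability at most $e^{-3N/8}$. So the prior gives mass at most $2e^{-3N/8}$ to every open ball of squared radius $\eta^2N/4$. By \eqref{kl} with $\tilde M=0$, the mutual information between $M$ and the data is at most $c_1N$. Fano's inequality (data processing applied to the event below) now gives
\[
\Pr\big(\norm{\hat M-M}_F^2<\eta^2N/4\big)\le\frac{c_1N+\log2}{3N/8-\log2}\le\frac12 .
\]
This proves the claim.

The block contains no diagonal entry. So when $M$ is assigned entirely to $L$ or entirely to $S$, $\bar e^2$ is at least the squared error of that component on the block.

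\emph{The low-rank term.} Let $j=\lfloor h/R\rfloor$. Form $\Theta$ by placing $j$ copies of one $h\times R$ matrix of independent signs side by side, padding with zeros, and dividing by $\sqrt j$. Then $\rank\Theta\le R$ and $N=hR$. The moment bound follows from $\cosh y\le e^{y^2/2}$ and the Cauchy--Schwarz inequality. We may assume that $\alpha>0$. Take $S=0$ and
\[
\eta^2=\min\{c_1\kappa/(Tn),\ j\alpha^2/d^2\},
\]
so that $\norm L_\infty\le\alpha/d$. Since $jR\ge h/2$, we obtain $\eta^2N\ge c\min\{\kappa Rd/(Tn),\alpha^2\}$.

\emph{The sparse term.} Let $s'=\min(s,h^2)\ge s/9$, $j=\lfloor h^2/s'\rfloor$ and $w=\log(2j)$. Choose $s'$ disjoint groups of $j$ cells in the block. Independently in each group, place one entry $\pm\sqrt w/2$, with uniform sign and position. This defines $\Theta$, with $N=s'w/4$.

For $u\in\mathbb R^j$ put $y=\norm u_2\sqrt w/2$. The moment generating function of one group is
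\[
\frac1j\sum_i\cosh(u_i\sqrt w/2)\le1+\frac{\cosh y-1}j\le e^{2y^2/w}=e^{\norm u_2^2/2}.
\]
The first inequality follows from the power series. For the second, if $y\ge w/2$, use $\cosh y\le e^y\le e^{2y^2/w}$. If $y<w/2$, use
\[
\frac{\cosh y-1}j\le\frac{y^2e^y}{2j}\le y^2e^{-w/2}\le\frac{2y^2}w .
\]
Take $L=0$ and $\eta^2=c_1\kappa/(Tn)$. Since $2j\ge\max\{2,d^2/(9s)\}$, we have $\log(ed^2/s)\le6w$. Hence $\eta^2N\ge c\kappa s\log(ed^2/s)/(Tn)$.

\emph{The separation term.} We use the cancellation idea of \cite{ANW}. Let $L$ equal $\alpha/d$ on a $j\times j$ part of the block and zero elsewhere, where $j=\lfloor\sqrt{s'}\rfloor$, and let $S=-L$. This pair belongs to the class and gives the same law as $L=S=0$. Under one of the two, the squared error of the low-rank component is at least $\alpha^2j^2/(4d^2)\ge c\alpha^2s/d^2$ with probability at least $1/2$.

All sparse components used above have zero diagonal, and $e^2\ge\bar e^2$. So the lower bound also holds for $e^2$ on the stated subclass.

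\medskip
(b) Apply Corollary \ref{cor}(a) with $\tau=0$ and $\delta=d_1^{-2}/6$. Its condition on $T$ holds, because $\ell\le C\log d_1$ and $\ell/n_1\le C\rho$. Since $\phi_1(s_1)\ge2\log d_1$, the second term of \eqref{bound} is at most $C\psi(\kappa)$.

With $\Phi=\Phi(\theta^*)$ we have $\Phi\Phi'\preceq\Phi\Sigma\Phi'\preceq\Cov(Y_t)\preceq\Lambda I$. So \eqref{iso} gives $\norm{\theta_k^*}_F^2\le\Lambda d_k$, and hence $e_0^2\le C(\Lambda d_1+\max_k\alpha_k^2)$. For the stated $J$, the last term of \eqref{bound} is at most $1/(Tn_1)\le\psi(\kappa)$. Parts (a) and (b) of Theorem \ref{main} complete the proof. \qed

\end{document}
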